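# The Exact Worst-Case Information Loss of a Neural Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the label information $I(Y;Z)$ of a representation can move when the true label distribution is replaced by an estimate at expected total variation $\bar\delta$. Foggo, Yu, Shi and Gao stated the bound $\bar\delta I(X;Z)+h_2(\bar\delta)$. We show that it fails once there are three classes, and we replace it by an identity. For every encoder, the worst loss equals the largest drop in $I(X;Z)$ that can be caused by altering the input with probability $\bar\delta$. We then identify the term missing from the earlier bound, and find the best possible bound in terms of the encoder's capacity $C$ and the number of classes, for all parameter values. One consequence is the pure product bound $eC\bar\delta\log(1/\bar\delta)$ for $\bar\delta\le 1/e$, whose constant is optimal. Finally, we obtain exact asymptotics for wide encoders and optimal confidence bounds from a validation sample.

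## I. Introduction

A classifier trained on finitely many examples learns a label distribution that differs from the true one. A representation can therefore look more or less informative under the learned model than it really is. The difference is called an information loss.

Foggo, Yu, Shi and Gao [1] proposed to separate this loss into a factor describing the representation and a factor describing the training error. Their main decomposition is linear in $I(X;Z)$ and does not involve the number of classes. But it is incorrect in general, as Section III shows. Established continuity bounds do not give the sharp answer either. They are sharp in terms of alphabet sizes or pointwise likelihood ratios, and can be far from the truth for a particular encoder.

In this paper we find the best bound of the kind sought in [1], separately for every encoder (Theorem 1). It is a convex optimization problem from which the labels have disappeared.

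We then derive explicit forms. Theorem 2 shows that the decomposition of [1] omits a covariance, which is necessary for every encoder. Theorem 3 gives the exact worst case under constraints on capacity, information and number of classes. It strengthens the bound obtained from Fano's inequality. When all inputs are equally informative, it also proves the inequality of [1] in a strictly stronger, optimal form. Theorems 4 and 5 treat wide encoders and finite samples.

Section II fixes notation, and Section III reviews earlier work. The new bounds are in Section IV, and Section V evaluates them on examples. Section VI concludes. Lemmas are proved in the Appendix.

## II. Notation and Assumptions

Logarithms are natural, $h_2$ is the binary entropy, and $D$ is relative entropy. The feature $X$ and the representation $Z$ take values in Polish spaces $\mathcal X$ and $\mathcal Z$. An *encoder* consists of a law $P_X$ and a kernel $W_x=P_{Z|X=x}$. We write
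$$d(x)=D(W_x\|P_Z),\qquad I=I(X;Z)=\mathbb E\,d(X),$$
and assume $I<\infty$. The encoder is *homogeneous* if $d(X)$ is almost surely constant.

A *label pair* with $k<\infty$ classes consists of a true kernel $p(y|x)$ and an estimate $\hat p(y|x)$ on a common set of $k$ labels. Each defines a Markov chain $Y-X-Z$, with information $I(Y;Z)$ and $\hat I(Y;Z)$ respectively. Put
$$L=|I(Y;Z)-\hat I(Y;Z)|,\qquad \delta(x)=\tfrac12\sum_y|p(y|x)-\hat p(y|x)|,\qquad \bar\delta=\mathbb E\,\delta(X).$$

The *capacity* $C$ is the supremum of $I(X';Z')$ over inputs with $P_{X'}\ll P_X$, where $Z'$ is the output of $W$. Let $C_k$ be the supremum of $I(V;Z')$ over such inputs and over chains $V-X'-Z'$ in which $V$ has at most $k$ values. Then $C_k\le\min\{C,\log k\}$.

We use two standard facts [2]. First, if $U-X-Z$ is Markov and $q$ is any kernel, then
$$I(X;Z)-I(U;Z)=I(X;Z|U)\le \mathbb E\,D(W_X\|q_U).\tag{1}$$
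In particular, $C\le\operatorname{ess\,sup}D(W_X\|Q)$ for every law $Q$, so homogeneous encoders have $C=I$. Second, there are finite-valued maps $\pi_n$ whose partitions refine one another and generate the Borel sets of $\mathcal X$. Mutual information is the increasing limit of its values along any such sequence of quantizations.

## III. Background

### A. Information Losses

The information bottleneck [3] seeks a representation with large $I(Y;Z)$ and small $I(X;Z)$. Shamir, Sabato and Tishby [4] studied the error made when these quantities are computed from samples. Theorem 1 of [1], later used to motivate architecture design [5], asserts that
$$L\le\bar\delta I+h_2(\bar\delta).\tag{2}$$

To see that (2) can fail, let $X=Z=Y$ have law $(0.9,\,0.05,\,0.05)$, and let the estimate always predict the first class. Then $\bar\delta=0.1$ and
$$L=I=h_2(0.1)+0.1\log2>0.394,\qquad \bar\delta I+h_2(\bar\delta)<0.365.$$
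The proof in [1] conditions on the failure of a coupling, and then bounds the conditional information between $X$ and $Z$ by $I$. Here that conditional information is $\log2$, which exceeds $I$.

### B. Continuity Bounds

Maximal coupling and Fano's inequality, combined as in Zhang [6] and Sason [7], give
$$L\le h_2(\bar\delta)+\bar\delta\log(k-1).\tag{3}$$
The same expression is the sharp modulus of conditional entropy, by Alhejji and Smith [8]. The quantum analogue was recently proved in [9]. These results do not use the encoder.

Three other results are closer to ours.

- Berta, Lami and Tomamichel [10, Thm. 1] bound differences of relative entropies by $h_2(\varepsilon)+\varepsilon\log(M-1)$, for distance $\varepsilon\le1-1/M$ and likelihood ratio at most $M$.
- Shirokov's argument [11, Prop. 1], run on the two laws of $(X,Y)$, gives
$$L\le\bar\delta C+(1+\bar\delta)\,h_2\!\left(\frac{\bar\delta}{1+\bar\delta}\right).\tag{4}$$
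- Nakiboğlu [12, Lemma 16] shows that finite capacity makes mutual information uniformly continuous in the input law.

### C. Leakage and Extremal Channels

Our exact formula involves the least information leaked under a distortion constraint. Calmon and Fawaz [13] formulated this as a convex program in the study of privacy. For $Z=X$ and Hamming distortion it is Erokhin's function [14], which underlies the generalized Fano inequality of Ho and Verdú [15]. Our contribution is to identify it with the worst information loss over all label pairs.

The Z-channel and the number $1/e$ are known to be extremal in questions about capacity-achieving and universal inputs [16], [17]. They reappear in Section IV-D.

## IV. New Bounds on Information Losses

### A. The Exact Loss - Intuition and Setup

An error in a label can be imitated by an error in the input. Whenever the two labels disagree, we exchange the input for a correctly classified input of the predicted class. We will see that this destroys at least as much information as the label error did.

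**Definition 1.** A *substitute* is an $\mathcal X$-valued variable $\tilde X$ such that $\tilde X-X-Z$ is Markov. For a measurable *profile* $\tau:\mathcal X\to[0,1]$ and a number $\varepsilon\in[0,1]$, set
$$\Lambda[\tau]=I-\inf\{I(\tilde X;Z):\ \mathbb P(\tilde X\ne X\mid X)\le\tau(X)\text{ a.s.}\},$$
$$\Lambda(\varepsilon)=I-\inf\{I(\tilde X;Z):\ \mathbb P(\tilde X\ne X)\le\varepsilon\},$$
where the infima run over substitutes.

The objective is convex in $P_{\tilde X|X}$ and the constraints are linear. Hence $\Lambda(\varepsilon)$ is concave and nondecreasing, with $\Lambda(0)=0$. Also, $\Lambda(\varepsilon)=\sup\{\Lambda[\tau]:\mathbb E\tau(X)=\varepsilon\}$.

> **Construction 1 (Resampling within the predicted class).** Given $X=x$, draw $(Y,\hat Y)$ from a maximal coupling of $p(\cdot|x)$ and $\hat p(\cdot|x)$, and draw $Z\sim W_x$ independently. Let $J=\mathbf 1\{Y\ne\hat Y\}$, so that $\mathbb P(J=1|X)=\delta(X)$ and $I(\hat Y;Z)=\hat I(Y;Z)$.
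>
> Let $\rho_y$ be the law of $X$ given $\{Y=\hat Y=y\}$, or $P_X$ if this event is null. If $J=0$, put $\tilde X=X$. If $J=1$, draw $\tilde X\sim\rho_{\hat Y}$ using fresh randomness.

The use of a maximal coupling follows [1], [6], [7]. The resampling step supplies the following independence.

**Lemma 1.** *In Construction 1, $(Y,\hat Y,\tilde X)-X-Z$ is Markov, $\mathbb P(\tilde X\ne X|X)\le\delta(X)$, and $I(Y;\tilde X|\hat Y)=0$.*

### B. The Exact Loss - Theorem and Proof

**Theorem 1.** *For every encoder and every label pair,*
$$|I(Y;Z)-\hat I(Y;Z)|\le\Lambda[\delta]\le\Lambda(\bar\delta).$$
*Moreover, for every encoder, every profile $\tau$ and every $\varepsilon$,*
$$\sup_{\delta\le\tau\ \mathrm{a.s.}}L=\Lambda[\tau],\qquad \sup_{\bar\delta\le\varepsilon}L=\Lambda(\varepsilon).$$
*The suprema run over label pairs with any finite number of classes. They are unchanged if the true label must be a function of $X$.*

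*Proof.* By symmetry, assume $I(Y;Z)\ge\hat I(Y;Z)$. In Construction 1,
$$\begin{aligned}
L&\le I(Y;Z|\hat Y)\le I(Y;Z,\tilde X|\hat Y)\\
&=I(Y;Z|\hat Y,\tilde X)\\
&=I(Y,\hat Y,\tilde X;Z)-I(\hat Y,\tilde X;Z)\\
&\le I(X;Z)-I(\tilde X;Z)\le\Lambda[\delta].
\end{aligned}\tag{5}$$
The second line uses $I(Y;\tilde X|\hat Y)=0$. The last line uses data processing and the other two parts of Lemma 1. The inequality $\Lambda[\delta]\le\Lambda(\bar\delta)$ is immediate.

Conversely, let $\tilde X$ be any substitute. Take $\pi_n(X)$ as the true label and $\pi_n(\tilde X)$ as the estimated label. This pair has $\delta(X)\le\mathbb P(\tilde X\ne X|X)$, and
$$L\ge I(\pi_n(X);Z)-I(\tilde X;Z)\longrightarrow I-I(\tilde X;Z).$$
Taking the supremum over admissible substitutes proves both identities. ∎

Thus $\Lambda(\bar\delta)$ lies below every valid bound that is nondecreasing in $\bar\delta$ and independent of $k$, however that bound depends on the encoder.

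### C. Product Form Decomposition - The Missing Term

Two small channels will witness sharpness. In both, $V$ is the input, $Z'$ is the output, and input $0$ always produces output $0$.

- The *split channel* has alphabets $\{0,\dots,n\}$. On $\{1,\dots,n\}$ it acts as the $n$-ary symmetric channel of capacity $s\in[0,\log n]$. If mass $t$ is spread evenly over the nonzero inputs, then $I(V;Z')=h_2(t)+ts$. The divergence of the output law from $Q_b=(b,\frac{1-b}n,\dots,\frac{1-b}n)$ is $-\log b$ for input $0$, and $s-\log(1-b)$ for the other inputs.
- The *Z-channel* is binary, and input $1$ produces output $1$ with probability $a$. If $\mathbb P(V=1)=t$, then $I(V;Z')=h_2(at)-th_2(a)$.

**Lemma 2.** *Let $K$ be a finite channel from $V$ to $Z'$, and let $Q$ be a strictly positive law on its outputs. There is an encoder with input $X=(\Theta,V)$ such that $d(X)=D(K_V\|Q)$ and $\Lambda[\mathbf 1\{V\ne0\}]\ge I(V;Z')$.*

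**Theorem 2.** *Let $\tau$ be a profile of mean $t\in(0,1)$, and put*
$$\kappa=\operatorname{Cov}(\tau(X),d(X)),\qquad A=I+\frac\kappa t,\qquad B=I-\frac{\kappa}{1-t}.$$
*For every encoder,*
$$tI+\kappa\le\Lambda[\tau]\le tI+\kappa+h_2(t).\tag{6}$$
*If $t\le1-e^{-B}$, then*
$$\Lambda[\tau]\le tI+\kappa+h_2(t)+t\log(1-e^{-B}).\tag{7}$$
*For all $t,A,B$ with $0<t\le1-e^{-B}$ and $e^{-A}+e^{-B}\le1$, some encoder and profile attain equality in (7).*

*Proof.* Note that $tA=tI+\kappa=\mathbb E[\tau d]$ and $(1-t)B=\mathbb E[(1-\tau)d]$.

For the lower bound, let $V=X$ with probability $\tau(X)$, and let $V$ be an extra symbol $*$ otherwise. Take $\pi_n(V)$ as the true label, with $\pi_n(*)=*$, and let the estimate always predict $*$. This pair has profile $\tau$. Its loss tends to
$$I(V;Z)=\mathbb E\,D(P_{Z|V}\|P_Z)\ge\mathbb E[\tau d],$$
so Theorem 1 gives the lower bound.

For the upper bounds, fix $\beta\ge0$ and define
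$$q_u=\frac{P_Z+\beta W_u}{1+\beta},\qquad \ell(r)=\log(1+\beta e^r).$$
The function $\ell$ is convex and nonnegative. Since $q_u\ge P_Z/(1+\beta)$, we have $D(W_x\|q_u)\le d(x)+\log(1+\beta)$ for all $u$. When $u=x$, Jensen's inequality gives more:
$$\begin{aligned}
D(W_x\|q_x)&=d(x)+\log(1+\beta)-\int\ell\Big(\log\frac{dW_x}{dP_Z}\Big)dW_x\\
&\le d(x)+\log(1+\beta)-\ell(d(x)).
\end{aligned}$$
An admissible substitute equals $X$ with conditional probability at least $1-\tau(X)$. By (1) and a second use of Jensen's inequality,
$$\Lambda[\tau]\le I+\log(1+\beta)-\mathbb E[(1-\tau)\ell(d)]\le I+\log(1+\beta)-(1-t)\ell(B).$$

If $t\le1-e^{-B}$, take $\beta=(1-t-e^{-B})/t$. Then
$$1+\beta=\frac{1-e^{-B}}t,\qquad 1+\beta e^B=(1-t)e^B(1+\beta).$$
Substitution yields (7), and hence the upper bound in (6). If instead $t>1-e^{-B}$, then $(1-t)B\le-(1-t)\log(1-t)\le h_2(t)$. In that case (6) follows from $\Lambda[\tau]\le I=tA+(1-t)B$.

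For equality, take the split channel with $s=A+\log(1-e^{-B})\ge0$, with $n\ge e^s$, and with mass $t$ on the nonzero inputs. Apply Lemma 2 with $Q=Q_b$ and $b=e^{-B}$. The resulting encoder has $d=B$ on $\{V=0\}$ and $d=A$ elsewhere. For $\tau=\mathbf 1\{V\ne0\}$ it has $\Lambda[\tau]\ge h_2(t)+ts$, which is the right side of (7). ∎

Taking $\tau=\delta$ shows what (2) overlooks. Errors cost more when they fall on inputs about which the representation is unusually informative.

### D. Product Form Decomposition - The Sharp Capacity Bound

We next remove the dependence on where the errors fall. For $c>0$, let
$$F_c(u)=h_2(u)+u\log(e^c-1)=c-D\big(\mathrm{Ber}(u)\,\|\,\mathrm{Ber}(1-e^{-c})\big).\tag{8}$$
This function is strictly concave, vanishes at $0$, and has maximum $c$ at $1-e^{-c}$. If $c\ge\log2$, put $a_c=1$. Otherwise, let $a_c$ be the unique zero of $F_c$ in $(0,1)$. Define
$$t_c=\frac{1-e^{-c}}{a_c}\in(0,1),\qquad \Phi(t,c)=F_c\big(a_c\min\{t,t_c\}\big).$$
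Then $\Phi(\cdot,c)$ is concave and nondecreasing, and equals $c$ on $[t_c,1]$. For $c\ge\log 2$ and $t\le1-e^{-c}$, it is simply
$$\Phi(t,c)=h_2(t)+t\log(e^c-1).$$

We need an elementary fact about sign changes, and a comparison principle that follows from it.

**Lemma 3.** *Let $\Delta$ be continuous on $[0,1]$, concave on $[0,r]$ and convex on $[r,1]$. Suppose that $\Delta(0)=0$ and $\Delta(t_*)\ge0$ for some $t_*\in(0,1)$. If $r=1$ or $\Delta(1)\le0$, then $\Delta\ge0$ on $[0,t_*]$.*

**Lemma 4.** *Let $i(t)$ be the mutual information of any binary-input channel under the input $\mathrm{Ber}(t)$. Let $f(t)=i(t)+st$ with $s\ge0$. If $f\le c$ on $[0,1]$, then $f(t)\le\Phi(t,c)$ on $[0,1]$.*

**Theorem 3.** *For a label pair with $k\ge2$ classes and any $c>0$ with $c\ge C_k$,*
$$|I(Y;Z)-\hat I(Y;Z)|\le\min\{I,\ \Phi(\bar\delta,c)\}.\tag{9}$$
*This is optimal for all parameter values. Given $c_0\in(0,\infty]$, $I_0\ge0$ and $\varepsilon\in[0,1]$, the maximum of $L$ over encoders with $C\le c_0$ and $I\le I_0$, and over $k$-class pairs with $\bar\delta\le\varepsilon$, equals*
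$$\min\big\{I_0,\ \Phi(\varepsilon,\min\{c_0,\log k\})\big\}.\tag{10}$$

*Proof.* Data processing gives $L\le I$. As in (5), we may assume $L\le I(Y;Z|\hat Y)$. Fix a value $y$ of $\hat Y$ with positive probability, and let $\delta_y=\mathbb P(J=1|\hat Y=y)$. We claim that
$$I(Y;Z|\hat Y=y)\le\Phi(\delta_y,c).\tag{11}$$
If $\delta_y=0$, the left side vanishes. If $\delta_y=1$, it is at most $C_k\le c=\Phi(1,c)$.

Otherwise, let $P^j$ be the law of $(X,Y,Z)$ given $\{\hat Y=y,J=j\}$. Let $f(t)$ be the information between $Y$ and $Z$ under $(1-t)P^0+tP^1$. Under this mixture, $Y-X-Z$ is Markov with kernel $W$, and the law of $X$ is absolutely continuous with respect to $P_X$. Thus $f(t)\le C_k\le c$ for every $t$.

Now $Y=y$ under $P^0$ and $Y\ne y$ under $P^1$. By the chain rule,
$$f(t)=i(t)+t\,I_{P^1}(Y;Z),$$
where $i$ is the information of the binary-input channel with output laws $P^0_Z$ and $P^1_Z$. Lemma 4 at $t=\delta_y$ proves (11). The numbers $\delta_y$ average to $\bar\delta$, so concavity of $\Phi(\cdot,c)$ proves (9).

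For optimality, put $c=\min\{c_0,\log k\}$. By (9), the loss is at most (10).

- If $c\ge\log2$, use the split channel with $n=k-1$ and $s=\log(e^c-1)$. Every output law has divergence $c$ from $Q_{e^{-c}}$.
- If $c<\log2$, use the Z-channel with $a=a_c$. By (8) and $F_c(0)=F_c(a_c)=0$, both output laws have divergence $c$ from $\mathrm{Ber}(1-e^{-c})$.

In both cases the capacity is at most $c$ and $I(V;Z')=F_c(a_ct)$. For the Z-channel this identity uses $h_2(a_c)=-a_c\log(e^c-1)$. Take $X=Y=V$ and $Z=Z'$, and let the estimate always predict $0$. Then $\bar\delta=t$ and $L=I=F_c(a_ct)$. As $t$ runs over $[0,\min\{\varepsilon,t_c\}]$, this quantity takes every value in $[0,\Phi(\varepsilon,c)]$, including (10). ∎

The first corollary is a decomposition with no additive term.

**Corollary 1.** *If $0<\bar\delta\le1/e$, then*
$$L\le e\,C_k\,\bar\delta\log(1/\bar\delta)\le e\,C\,\bar\delta\log(1/\bar\delta).$$
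*The constant $e$ cannot be lowered at any such $\bar\delta$, even for two classes.*

*Proof.* If $C_k=0$ then $L=0$. Otherwise put $c=C_k$ and $\Delta(t)=ect\log(1/t)-F_c(a_ct)$. The function
$$t\Delta''(t)=-ec+\frac{a_c}{1-a_ct}$$
is increasing. Also $\Delta(0)=0$, $\Delta(1/e)\ge0$ and $\Delta(1)\le0$. Lemma 3 gives $\Delta\ge0$ on $[0,1/e]$. Since $t\log(1/t)$ increases on that interval, (9) gives the bound.

As $a\to0$, the information of the Z-channel is $at\log(1/t)+O(a^2)$, uniformly in $t$. Its capacity is therefore $a/e+O(a^2)$. For the label pair used in Theorem 3, $L/C\to et\log(1/t)$. ∎

The second corollary uses exactly the variables of (2).

**Corollary 2.** *For a homogeneous encoder with $I>0$, and for $0<\bar\delta<1$,*
$$L\le\Phi(\bar\delta,I)<\bar\delta I+h_2(\bar\delta).$$
*For every $I>0$ and every $\varepsilon$, some homogeneous encoder has $\Lambda(\varepsilon)=\Phi(\varepsilon,I)$.*

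*Proof.* Apply (9) with $c=C=I$. For $0<t\le t_c$ we have $\Phi(t,c)<tc+h_2(t)$. When $c\ge\log2$, this is because $\log(e^c-1)<c$. When $c<\log2$, it is because the Z-channel's information is at most $h_2(t)$. The concave function $tc+h_2(t)$ thus exceeds $c$ at $t_c$ and equals $c$ at $1$. This gives strictness on $(t_c,1)$ as well.

For the last claim, apply Lemma 2 to the extremal channel and reference law of Theorem 3, with $k\ge e^I$, $c=I$ and $t=\min\{\varepsilon,t_c\}$. ∎

### E. Wide Encoders - The Asymptotic Case

Consider $n$ independent copies of an encoder, with labels that may depend on all of $X^n$. Let $\Lambda_n(\varepsilon)$ be the worst loss subject to $\bar\delta\le\varepsilon$. Let $\Lambda_{n,R}(\varepsilon)$ be the worst loss when, in addition, there are at most $e^{nR}$ classes. Define the bottleneck curve of a single copy by
$$\Gamma(R)=\sup\{I(U;Z):\ U-X-Z,\ I(U;X)\le R\}.$$
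For finite alphabets and $R>0$, Ahlswede and Csiszár [18] proved that
$$\frac1n\max_g I(g(X^n);Z^n)\to\Gamma(R),\tag{12}$$
where $g$ ranges over maps with at most $e^{nR}$ values.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$.*

*(a) Suppose $\sigma^2=\operatorname{Var}d(X)<\infty$. Let $\varphi$ be the standard normal density and $z_\varepsilon$ the upper $\varepsilon$-quantile of that law. Then*
$$\Lambda_n(\varepsilon)=\varepsilon nI+\sigma\varphi(z_\varepsilon)\sqrt n+o(\sqrt n).$$

*(b) If $\mathcal X$ and $\mathcal Z$ are finite and $R>0$, then $\Lambda_{n,R}(\varepsilon)=\varepsilon n\Gamma(R)+o(n)$.*

For $Z=X$, part (a) reduces to the expansion of Erokhin's function in [19]. The converse in (b) uses a change of measure in the manner of [20].

*Proof.* (a) Let $S_n=\sum_i d(X_i)$. By (6), $\Lambda_n(\varepsilon)$ is within $\log2$ of $\sup_{\mathbb E\tau=\varepsilon}\mathbb E[\tau S_n]$. This supremum is attained by placing $\tau$ on the largest values of $S_n$. It equals the integral of the quantile function of $S_n$ over $[1-\varepsilon,1]$.

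The variables $(S_n-nI)/\sqrt n$ converge in law to $N(0,\sigma^2)$ and have bounded second moments. Their quantile functions therefore converge in $L^1$. The limiting integral is $\sigma\varphi(z_\varepsilon)$.

(b) Conditioning on a binary variable changes a mutual information by at most $\log2$. For the lower bound, take an optimal $g$ in (12), and let the estimate always predict one fixed value of $g$. Let the true label be $g(X^n)$ when an independent coin of bias $\varepsilon$ lands heads, and that fixed value otherwise. Then $\bar\delta\le\varepsilon$ and $L\ge\varepsilon I(g(X^n);Z^n)-\log2$.

For the upper bound, condition both informations on $J$ from Construction 1. The terms with $J=0$ cancel. After exchanging the two labels if necessary,
$$L\le2\log2+\bar\delta\,I'(Y;Z^n),$$
where primes denote conditioning on $J=1$. If $\bar\delta\le1/n$, then $L\le2\log2+R$. Otherwise,
$$D(P'_{X^n}\|P_X^n)\le\log(1/\bar\delta)\le\log n.$$

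Under $P'$, the output $Z^n$ is still generated from $X^n$ by the memoryless channel. Let $T$ be an independent uniform index, and let $U=(Y,X^{T-1},T)$. Then $U-X_T-Z_T$ is Markov with kernel $W$, and
$$I'(Y;Z^n)\le\sum_iI'(Y,Z^{i-1};Z_i)\le\sum_iI'(Y,X^{i-1};Z_i)\le nI'(U;Z_T).$$
The chain rule for relative entropy gives
$$nI'(U;X_T)\le n\,\mathbb E'D(P'_{X_T|U}\|P_X)=I'(Y;X^n)+D(P'_{X^n}\|P_X^n)\le nR+\log n.$$
Together with convexity, it also gives $nD(P'_{X_T}\|P_X)\le\log n$. Hence $P'_{X_T}\to P_X$.

By the support lemma [21], we may replace $U$ by a variable with at most $|\mathcal X|+1$ values, preserving $P'_{X_T}$ and both informations. Along any sequence of such label pairs, every limit point of the law of $(U,X_T,Z_T)$ is then feasible for $\Gamma(R)$. Compactness and continuity give $\limsup I'(U;Z_T)\le\Gamma(R)$, which completes the proof. ∎

### F. Losses from Sampling - The Non-Asymptotic Case

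In practice $\bar\delta$ must be assessed from data. Fix an estimate $\hat p$, obtained by any training method, and draw $m$ fresh examples $(X_i,Y_i)$. Draw $\hat Y_i\sim\hat p(\cdot|X_i)$ independently, and let $S$ count the indices with $\hat Y_i\ne Y_i$. For $\nu\in(0,1)$, the Clopper–Pearson limit [22] is
$$u(s)=\sup\{r\in[0,1]:G_r(s)>\nu\},\qquad G_r(s)=\mathbb P(\mathrm{Bin}(m,r)\le s).$$
Because Theorem 1 is exact, it turns this limit into a bound on $L$ that is optimal in the sense of Buehler [23].

**Theorem 5.** *With probability at least $1-\nu$, the bound $L\le\Lambda(u(S))$ holds simultaneously for all encoders with input law $P_X$.*

*Conversely, fix any encoder. If a nondecreasing function $b$ satisfies $\mathbb P(L\le b(S))\ge1-\nu$ for every label pair, then $b(s)\ge\Lambda(u(s))$ for all $s\in\{0,\dots,m\}$.*

*Proof.* The count $S$ is binomial with parameter $r=\mathbb P(Y_1\ne\hat Y_1)$. The coupling inequality gives $r\ge\bar\delta$, with equality when the true label is a function of $X$. If $r>u(S)$, then $G_r(S)\le\nu$, an event of probability at most $\nu$. Outside that event $\bar\delta\le u(S)$, and Theorem 1 applies to every encoder.

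Now suppose $b(s)<\Lambda(u(s))$. We have $u(s)>0$, and concavity gives $\Lambda(\lambda u(s))\ge\lambda\Lambda(u(s))$ for $\lambda\in[0,1]$. So $\Lambda(\varepsilon)>b(s)$ for some $\varepsilon<u(s)$. Theorem 1 provides a pair with a deterministic true label, $r=\bar\delta\le\varepsilon$ and $L>b(s)$. For this pair,
$$\mathbb P(L>b(S))\ge\mathbb P(S\le s)=G_r(s)>\nu,$$
a contradiction. ∎

On the same event, (9) holds with $u(S)$ in place of $\bar\delta$. Since $u(0)\le\log(1/\nu)/m$, an error-free validation run certifies a loss of order $C_k(\log m)/m$ at fixed confidence. This result requires held-out data. With noisy labels it remains valid, but $u(S)$ need not tend to zero.

### G. Some Insights

No change of constants can repair (2). With $c_0=\infty$ and $k\to\infty$, the value (10) becomes $I_0$ for every $\varepsilon>0$. So a bound in terms of $\bar\delta$ and $I$ alone cannot improve on $L\le I$.

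The failure is also typical. Among encoders with $\sigma<\infty$, Corollary 2 and Theorem 4(a) show that (2) holds at every width if and only if the encoder is homogeneous.

Lemma 4 further gives the exact modulus of continuity of mutual information in the input law, the Shannon case of the question treated in [12]. Write $\mathsf I(\mu)$ for the information under input $\mu$ through a channel of capacity at most $c$. If $\mu$ and $\mu'$ are at total variation $t$, write $\mu=(1-t)\rho+t\alpha$ and $\mu'=(1-t)\rho+t\alpha'$. Concavity gives $\mathsf I(\mu')\ge(1-t)\mathsf I(\rho)$. Hence
$$\mathsf I(\mu)-\mathsf I(\mu')\le \mathsf I(\mu)-(1-t)\mathsf I(\rho)=i(t)+t\,\mathsf I(\alpha)\le\Phi(t,c).$$
Here $i$ belongs to the two output laws induced by $\rho$ and $\alpha$. Lemma 4 applies because $i(t')+t'\mathsf I(\alpha)\le\mathsf I((1-t')\rho+t'\alpha)\le c$ for all $t'$. The channels of Theorem 3 attain this bound with inputs at distance at most $t$.

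## V. Examples

### A. How the Bounds Depend on the Encoder

*Symmetric noise.* Let $X$ be a uniform bit, flipped with probability $\alpha\le1/2$ to produce $Z$. Averaging a substitute with its mirror image preserves its error probability and, by convexity, does not increase $I(\tilde X;Z)$. For $\varepsilon\le1/2$ it follows that
$$\Lambda(\varepsilon)=h_2(\alpha+\varepsilon-2\alpha\varepsilon)-h_2(\alpha).$$
At $\alpha=0.2$ and $\varepsilon=0.05$, this is $0.039$. The right side of (2) is $0.208$.

*Bounded features.* Let $Z=g(X)+N$, where $N$ is independent standard Gaussian noise and the range of $g$ has diameter $r$. Taking $q=W$ in (1), Theorem 1 gives $L\le\bar\delta r^2/2$. The entropy term disappears entirely.

*Gaussian features.* Let $Z=\sqrt sX+N$, with $X$ and $N$ independent standard normal variables. Then
$$d(x)=\tfrac12\log(1+s)+\frac{s(x^2-1)}{2(1+s)}.$$
By Theorem 4(a), the worst loss at width $n$ exceeds the right side of (2) by $\frac{s}{1+s}\varphi(z_\varepsilon)\sqrt{n/2}+o(\sqrt n)$.

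### B. Tightness of Bounds

The table evaluates the bounds in nats for $\bar\delta=0.05$ and $k=1000$. Each entry in the last column is attained by some encoder of the given capacity.

| $C$ | Smaller of $C$ and (3) | Bound (4) | Theorem 3 |
|---|---|---|---|
| $\log(5/4)$ | 0.223 | 0.212 | 0.082 |
| $\log 2$ | 0.544 | 0.236 | 0.199 |
| $\log 10$ | 0.544 | 0.316 | 0.308 |

## VI. Conclusion

The worst information loss of an encoder equals the most information that can be destroyed by altering its input with the same probability of error. This identity corrects the decomposition of [1] and yields optimal validation bounds. A comparison with two extremal channels gives the best bound in terms of capacity and the number of classes. For one specified encoder and a fixed number of classes, our results give upper bounds, and we leave the exact value open.

## Appendix

### A. Proof of Lemma 1

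The triple $(Y,\hat Y,\tilde X)$ is generated from $X$ without reference to $Z$, which gives the Markov chain. The event $\tilde X\ne X$ implies $J=1$, which gives the second claim.

Finally, condition on an event $\{\hat Y=y,Y=y'\}$ of positive probability. If $y'=y$, then $\tilde X=X$ has law $\rho_y$ by definition. If $y'\ne y$, then $\tilde X$ has law $\rho_y$ by construction. The conditional law does not depend on $y'$, so $I(Y;\tilde X|\hat Y)=0$. ∎

### B. Proof of Lemma 2

Divide the circle $\mathbb R/\mathbb Z$ into arcs of lengths $Q(z')$. Let $\Xi$ be a uniform point of the arc indexed by $Z'$. Let $\Theta$ be uniform on the circle and independent of $(V,Z',\Xi)$. Put $X=(\Theta,V)$ and $Z=\Theta+\Xi$.

Then $Z$ is uniform. Given $X=(\theta,v)$, its density on the rotated arc $z'$ is $K_v(z')/Q(z')$. Thus $d(\theta,v)=D(K_v\|Q)$. The substitute $\tilde X=(\Theta,0)$ differs from $X$ only when $V\ne0$, and
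$$I(X;Z|\tilde X)=I(V;Z|\Theta)=I(V;\Xi)=I(V;Z').\qquad∎$$

### C. Proof of Lemma 3

If $t_*\le r$, the claim follows from concavity. Otherwise $r<1$, so $\Delta(1)\le0$. For $t\in[r,t_*)$, the point $t_*$ is a strict convex combination of $t$ and $1$. By convexity, $\Delta(t)<0$ would force $\Delta(t_*)<0$. Hence $\Delta\ge0$ on $[r,t_*]$. In particular $\Delta(r)\ge0$, and concavity covers $[0,r]$. ∎

### D. Proof of Lemma 4

For $t\ge t_c$, the claim is the hypothesis. Write $a=a_c$ and $\Delta(t)=F_c(at)-f(t)$. This function is continuous, with $\Delta(0)=0$ and $\Delta(t_c)=c-f(t_c)\ge0$. We check the remaining conditions of Lemma 3.

Let $P_0,P_1$ be the two output laws. If they coincide, then $f$ is linear, $\Delta$ is concave, and we are done. Otherwise, let $w_0,w_1$ be their densities with respect to $\mu=P_0+P_1$. Put $P_t=(1-t)P_0+tP_1$, with density $w_t$. Up to an affine function of $t$, we have $i(t)=-\int w_t\log w_t\,d\mu$. Since $w_t\ge\min\{t,1-t\}$, we may differentiate under the integral on $(0,1)$:
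$$-f''(t)=j(t):=\int\frac{(w_1-w_0)^2}{w_t}\,d\mu>0.$$

Call a bounded function $\phi$ *admissible* if $\int\phi\,dP_0=0$ and $\int\phi\,dP_1=1$. Its mean under $P_t$ is $t$. By Cauchy–Schwarz, as in the Cramér–Rao bound,
$$1=\Big(\int(\phi-t)(w_1-w_0)\,d\mu\Big)^2\le j(t)\Big(\int\phi^2dP_t-t^2\Big).$$
Equality holds for $\phi=t+(w_1-w_0)/(j(t)w_t)$. This function is admissible, because its mean under $P_t$ is $t$ and its mean under $P_1$ exceeds its mean under $P_0$ by $1$. Therefore
$$N(t):=\frac{1/j(t)+t^2}{t}=\min_{\phi\text{ admissible}}\Big[\frac{1-t}{t}\int\phi^2dP_0+\int\phi^2dP_1\Big].$$
The admissible set does not depend on $t$, so $N$ is nonincreasing. Also $N\ge1$, since $\int\phi^2dP_1\ge1$.

Now
$$\Delta''(t)=\frac1{t\,(N(t)-t)}-\frac1{t\,(1/a-t)},$$
and both denominators are positive. So $\Delta''(t)\le0$ exactly when $N(t)\ge1/a$. It follows that $\Delta$ is concave on some interval $[0,r]$ and convex on $[r,1]$.

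If $a=1$, then $N\ge1$ lets us take $r=1$. If $a<1$, then $\Delta(1)=F_c(a)-s=-s\le0$. In both cases, Lemma 3 gives $\Delta\ge0$ on $[0,t_c]$. ∎
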